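# It Is Undecidable Whether Symmetry Explains All State Equivalences among Independent Copies of an MDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k$ independent copies of a finite Markov Decision Process (MDP) act simultaneously, with their rewards added. Permutation symmetry reduces the joint state to a count of the copies in each state. We prove that it is undecidable whether this reduction yields the states of the minimal homomorphic image for every $k$, even for deterministic MDPs with bounded integer rewards. Symmetry can account for all state equivalences up to a population size that has no computable bound, and be far from minimal at every larger size. The number of states of the minimal image is always eventually a polynomial in $k$, but for $n$-state MDPs no algorithm can tell degree $n-1$ from degree at most $\log_2 n$. Choice of actions is essential: with one action per state and integer rewards, any failure of symmetry appears below an explicit bound.

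## 1 Introduction

Model minimization replaces an MDP by a smaller one whose solutions carry over to the original. Ravindran and Barto [19] extended the method of Dean and Givan [5] to homomorphisms that recode actions state by state. They proved that every group of symmetries gives such a homomorphism. They also observed that reduction by the full symmetry group frequently gives a minimal image, though not always. One would like to replace this observation by a criterion.

The simplest family on which to seek one is a population of identical agents that do not interact. Consider machines with three settings, which pay 0, 1 or 3 per step forever. By symmetry, only the number of machines at each setting matters. With two machines nothing more can be saved, since the six possible counts earn six different totals. With three machines there is a new equivalence, because $1+1+1=0+0+3$. We call the largest population in which permutations explain all state equivalences the *cutoff*. Here it is 2.

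Because the agents are independent, one might expect to read the cutoff from a single agent, or at least to bound it. We show that this is impossible. From any counter machine we build a deterministic agent whose cutoff is exactly the space used by the machine. Above the cutoff, nearly all of the agent's states can be discarded, and no automorphism of the population accounts for this. The agents never communicate. The only link between them is that their simultaneous rewards are added.

Section 2 fixes notation and Section 3 describes earlier work. Section 4 shows that the minimal images of all populations of one MDP have a common finite description. Section 5 proves the main theorem, which implies that this description cannot be computed. Section 6 isolates the mechanism in a small example, Section 7 treats agents without control, and Section 8 discusses the scope of the results.

## 2 Basics and Notation

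### 2.1 MDPs and equivalence

An MDP $\mathcal M=\langle S,A,\Psi,P,R\rangle$ has finite sets of states $S$ and actions $A$, admissible pairs $\Psi\subseteq S\times A$, transition probabilities $P$ and expected rewards $R$. Every state $s$ has a non-empty set $A_s$ of admissible actions. We write $n=|S|$.

A *homomorphism* onto $\mathcal M'$ consists of surjections $f:S\to S'$ and $g_s:A_s\to A'_{f(s)}$ with
$$R'(f(s),g_s(a))=R(s,a),\qquad P'(f(s),g_s(a),s')=\sum_{t\in f^{-1}(s')}P(s,a,t).$$
An *automorphism* is a homomorphism from $\mathcal M$ to itself whose maps are bijections. States are *equivalent*, written $s\equiv t$, if some homomorphism identifies them. The states of the minimal image are the classes of $\equiv$. The states of the image reduced by a group of automorphisms are the orbits of that group [19].

For a deterministic MDP we use the standard description of $\equiv$ as a bisimilarity. A symmetric relation is a *bisimulation* if, whenever it relates $s$ and $t$, every action at $s$ has an *answer* at $t$: an action with the same reward and a related successor. The relation $f(s)=f(t)$ of any homomorphism is a bisimulation. Conversely, the classes of the largest bisimulation form a homomorphic image whose actions are the available pairs (reward, successor class). So $\equiv$ is the largest bisimulation.

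### 2.2 Populations

**Definition:** The *population* $\mathcal M^k$ has state set $S^k$. A joint action, or *move*, selects an admissible action for each of the $k$ agents. The agents make independent transitions, and the reward is the sum of their rewards.

Permuting the agents is an automorphism. We therefore regard $\equiv$ as a relation between multisets $x,y\in\mathbb N^S$ of equal size $|x|=|y|=k$. We write $x(s)$ for the number of agents in state $s$, and $s+z$ for the multiset $z$ with one more agent in state $s$.

**Definition:** Let $\mu(k)$ be the number of states of the minimal image of $\mathcal M^k$. The *cutoff* $\kappa(\mathcal M)\in\mathbb N\cup\{\infty\}$ is the supremum of the $k\ge0$ for which no two distinct multisets of size $k$ are equivalent, that is, for which $\mu(k)=\binom{k+n-1}{n-1}$.

These notions count states. A reduced image may have redundant actions even when it has no redundant states.

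### 2.3 Counter machines

A *counter machine* has finitely many counters, initially zero, and finitely many instructions, starting from $I_0$. An instruction $I$ is one of the following.

- An *increment* adds one to a counter and passes to $\mathrm{next}_I$.
- A *test* passes to $\mathrm{zero}_I$ if its counter is zero. Otherwise it subtracts one and passes to $\mathrm{next}_I$.
- A *halt* ends the run.

The *space* of the machine is the supremum of the sum of its counters during its run. Halting is undecidable for two-counter machines [16]. Adding a third counter that counts steps shows that finiteness of space is undecidable for three-counter machines.

## 3 Related Work

Givan, Dean and Greig [8] develop minimization of MDPs through bisimulation. Zinkevich and Balch [21] exploit symmetry among agents, and Ravindran and Barto [19] place both ideas in one framework. Narayanamurthy and Ravindran [17] show that finding the symmetries of an explicit MDP is as hard as graph isomorphism, and no harder. Reduction by permutations of identical components is standard in model checking [6] and in multi-agent planning (e.g., ref. [13]). These works show that the reduction is sound or study how to compute it. We know of no earlier bound on the population size at which it stops being minimal.

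Undecidability is familiar when processes interact. Examples are parameterized verification [1], broadcast protocols [7] and bisimilarity of Petri nets [10]. The closest results for components that do not interact are positive. For basic parallel processes, whose components move one at a time, bisimilarity is decidable [3], and Jančar [11] computes a finite description of the whole relation. For identical agents that all receive the same action, Bertrand et al. [2] decide whether populations of every size can be steered to a target, and prove doubly exponential bounds on the corresponding cutoff. Colcombet, Fijalkow and Ohlmann [4] decide a stochastic version through a one-player flow problem with capacities. Our theorem shows that, for equivalence of simultaneous agents with summed rewards, there is neither a computable description nor a computable cutoff.

We borrow several ideas. Treating bisimilarity as a congruence of $\mathbb N^S$ is due to Hirshfeld [9]. Theorem 1 applies the finiteness theorems of Rédei [20] and Khovanskii [14], with the argument of Nathanson and Ruzsa [18]. Our token game is a two-player relative of the flow problem in [4], and its restarts resemble Mayr's constructions for lossy counter machines [15]. Giving choices to the answering player is Defender's forcing [12]. The new ingredients are the enforcement of capacities through sums of rewards, and the reduction of every possible equivalence between populations to one simulated computation.

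## 4 Homomorphisms and minimal images of populations

If $x\equiv y$, then $x+z\equiv y+z$ for every multiset $z$. To see this, apply a homomorphism that identifies $x$ and $y$ to the first $|x|$ agents, and leave the others unchanged. In particular, $\mu(k)=\binom{k+n-1}{n-1}$ holds exactly for $k\le\kappa(\mathcal M)$.

**Theorem 1:** For every MDP $\mathcal M$ there is a finite list of rules $x^i\to y^i$ such that two multisets of any size are equivalent if and only if replacements $x^i+z\to y^i+z$ lead them to a common multiset. For all large $k$, $\mu(k)$ is a polynomial in $k$. Its degree is $n-1$ if and only if $\kappa(\mathcal M)=\infty$.

**Proof:** Order $\mathbb N^S$ lexicographically, and let $X$ be the set of multisets that are not least in their class. By the observation above, $X$ is closed under adding agents. By Dickson's lemma it has finitely many minimal elements $x^1,\dots,x^e$ under inclusion. Let $y^i$ be the least member of the class of $x^i$. Each replacement preserves the class and lowers the multiset, and some replacement applies to every member of $X$. Thus replacements lead every multiset to the least member of its class.

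For $J\subseteq\{1,\dots,e\}$, let $k_J$ be the size of the coordinatewise maximum of the $x^i$ with $i\in J$, and let $k_\emptyset=0$. Counting the multisets outside $X$ gives, for large $k$,
$$\mu(k)=\sum_J(-1)^{|J|}\binom{k-k_J+n-1}{n-1}.$$
The coefficient of $k^{n-1}$ vanishes exactly when $e\ge1$. □

We call the degree of this polynomial the *growth degree* of $\mathcal M$.

## 5 Automorphisms and the cutoff

**Theorem 2:** Let $C$ be a counter machine with $d$ counters, $c$ instructions and space $K\in\mathbb N\cup\{\infty\}$. Put $n_0=(d+3)^2+15c+20$. From $C$ and any integer $N>n_0$ one can construct a deterministic MDP $\mathcal M$ with $n\ge N$ states, and with integer rewards bounded in terms of $d$ alone, such that:

1. For every $k$, two states of $\mathcal M^k$ lie in one orbit of $\mathrm{Aut}\,\mathcal M^k$ if and only if they differ by a permutation of the agents.
2. For $k\le K$, $\ \mu(k)=\binom{k+n-1}{n-1}$.
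3. For $k>K$, $\ \mu(k)\le\binom{k+n_0-1}{n_0-1}$.

In particular, $\kappa(\mathcal M)=K$.

The proof occupies the rest of this section.

**Corollary:** There is a constant such that the following hold for deterministic MDPs with integer rewards bounded by that constant.

1. It is undecidable whether, for every $k$, the symmetry-reduced image of $\mathcal M^k$ has as few states as the minimal image. This holds for reduction by permutations and for reduction by the full automorphism group.
2. No computable function of $n$ bounds the finite cutoffs of $n$-state MDPs.
3. No algorithm distinguishes growth degree $n-1$ from growth degree at most $\log_2 n$.

**Proof:** Apply Theorem 2 to three-counter machines. Part 1 follows at once, and part 3 follows by taking $N=2^{n_0}$. A computable bound $f(n)$ in part 2 would let us decide whether $\kappa(\mathcal M)=\infty$ by minimizing the finite MDP $\mathcal M^{f(n)+1}$. □

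### 5.1 A token game

The *places* are the $d$ counters and three more places, called pool, hand and out. A *token state* is a pair $(p,p')$ of places, meaning that the token came from $p$ and is now at $p'$. A *step* takes $(p,p')$ to $(p',p'')$, for any place $p''$. Let $U$ be the set of token states. The states $(p,p)$ with $p\ne\mathrm{hand}$ are *resting*.

The game has a set $Q$ of nodes. Each node $q$ has a set of successors and a capacity $\mathrm{cap}_q(u)\in\{0,1,\infty\}$ for each $u\in U$.

If instruction $I$ increments counter $p$, put $(\mathrm{src}_I,\mathrm{dst}_I)=(\mathrm{pool},p)$. If it tests counter $p$, put $(\mathrm{src}_I,\mathrm{dst}_I)=(p,\mathrm{pool})$. Each such instruction has three nodes, $\mathrm{empty}_I$, $\mathrm{take}_I$ and $\mathrm{put}_I$, and we set $E(I)=\{\mathrm{empty}_I,\mathrm{take}_I\}$. For a halt we set $E(I)=\emptyset$. The nodes are as follows.

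| Node | Token states of capacity $\infty$ | Successors |
|---|---|---|
| start | $(p,\mathrm{pool})$ for all $p$ | $E(I_0)$ |
| $\mathrm{empty}_I$ | resting states except $(\mathrm{src}_I,\mathrm{src}_I)$ | win for an increment, $E(\mathrm{zero}_I)$ for a test |
| $\mathrm{take}_I$ | resting states | first $\mathrm{put}_I$, second reset |
| $\mathrm{put}_I$ | resting states and $(\mathrm{hand},\mathrm{dst}_I)$ | $E(\mathrm{next}_I)$ |
| reset | $(p,\mathrm{pool})$ for $p$ a counter or the pool, $(\mathrm{hand},\mathrm{out})$, $(\mathrm{out},\mathrm{out})$ | $E(I_0)$ |
| stop | all | none |
| win | all | all nodes |

At $\mathrm{take}_I$ the state $(\mathrm{src}_I,\mathrm{hand})$ has capacity 1. All remaining capacities are 0. A multiset $z$ is *legal* for $q$ if it consists of token states and $z(u)\le\mathrm{cap}_q(u)$ for all $u$.

There are two players. Defender owns the nodes $\mathrm{take}_I$ and Attacker owns the rest. A position $(q,z)$ is played as follows.

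- If $q=\mathrm{win}$, Attacker wins.
- Otherwise, if $z$ is illegal for $q$ or $q$ has no successor, Defender wins.
- Otherwise the owner of $q$ chooses a successor, and then Attacker makes one step with every token.

Defender wins infinite plays. For a fixed number of tokens this is a finite reachability game. So from each position either Defender has a winning strategy or Attacker can win within a bounded number of rounds. The node stop and the successors of win are needed only in the MDP below.

**Lemma 1:** Attacker wins from $(\mathrm{start},z)$ if all tokens are at the pool and $|z|<K$. Defender wins from $(\mathrm{start},z)$ whenever $|z|\ge K$.

**Proof:** The number of tokens at a counter represents its value.

Let $|z|<K$. At instruction $I$, Attacker chooses $\mathrm{empty}_I$ if there is no token at $\mathrm{src}_I$. Otherwise he chooses $\mathrm{take}_I$ and moves one token to the hand. If Defender chooses $\mathrm{put}_I$, he moves this token to $\mathrm{dst}_I$. If she chooses reset, he moves it out, returns the tokens on the counters to the pool, and begins again.

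Each reset removes a token, so there are finitely many resets. After the last one, the machine is simulated faithfully with some number $j<K$ of tokens. The machine eventually reaches an increment with its counters summing to $j$. The pool is then empty, and Attacker reaches win.

Let $|z|\ge K$. Defender chooses reset exactly when the hand is empty. We may assume that Attacker respects the capacities. Then no token ever goes out, and each reset restores the initial configuration. The node $\mathrm{empty}_I$ can be passed only if $\mathrm{src}_I$ is empty. Passing $\mathrm{take}_I$ and $\mathrm{put}_I$ transfers exactly one token from $\mathrm{src}_I$ to $\mathrm{dst}_I$. Between resets the play therefore follows the run of the machine. Reaching win would require an increment at a moment when the counters sum to $|z|\ge K$, contrary to the definition of $K$. □

### 5.2 The agent

Number the nodes $0,\dots,m-1$, where $m\le3c+4$. Choose an integer $V\ge4$ with $Vm\ge N$. The MDP $\mathcal M$ has three kinds of states:

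- the token states $u\in U$;
- *active* states $(q,v)$, with $q\in Q$ and $v=v_1v_2\in\{0,1\}^2$;
- *idle* states $\langle i\rangle$, with $i\in\mathbb Z/Vm\mathbb Z$.

An agent in an active or idle state is a *leader*. Fix an injection $\iota$ from active to idle states such that the index of $\iota(q,v)$ is congruent to $q$ modulo $m$.

The *parity* of $v$ is $v_1+v_2 \bmod 2$. For a successor $q'$ of $q$, define a bit $b(q,q',v)$. If Attacker owns $q$, it is the parity of $v$. If Defender owns $q$, it is $v_1$ for the first successor and $v_2$ for the second.

Put $u_0=(\mathrm{pool},\mathrm{pool})$. An Euler circuit of the complete directed graph on the places, with loops, gives a cyclic permutation $\tau$ of $U$ such that every $u\to\tau(u)$ is a step. Choose distinct primes $\pi_u>3$ for $u\in U$, and set
$$w_u=3\prod_{u'\ne u}\pi_{u'},\qquad H=3\max_u w_u,\qquad W=H+3.$$
Let $F_q$ be the set of integers $r$ with $|r|\le W$ that satisfy at least one of the following:

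- $r>0$;
- $r$ is not divisible by 3;
- $r=-(\mathrm{cap}_q(u)+1)\,w_u$ for some $u$ of finite capacity at $q$.

Each row below provides one action for every listed combination of target and reward. In it, $q'$ ranges over the successors of $q$.

| State | Action | Targets | Rewards |
|---|---|---|---|
| $u$ | step | every step from $u$ | $0,\ w_u$ |
| $u$ | tour | $\tau(u)$ | $H+3$ if $u=u_0$, otherwise $H$ |
| $(q,v)$ | keep | every $(q',\hat v)$ with $\hat v$ of parity $b(q,q',v)$ | $0$ |
| $(q,v)$ | free | every $(q',\hat v)$ | every $r\in F_q$ |
| $(q,v)$ | up | $u_0$ | $W+1,\ W+2$ |
| $(q,v)$ | down | $\iota(q,v)$ | $-W-1,\ -W-2$ |
| $(\mathrm{win},v)$, parity 1 | reveal | $u_0$ | $0,\ 1$ |
| $\langle i\rangle$ | up | $\langle i+1\rangle$ | $W+1,\ W+2$ |
| $\langle0\rangle$ | down | $(\mathrm{start},10)$, $(\mathrm{stop},10)$ | $-W-1,\ -W-2$ |
| $\langle i\rangle$, $i$ a non-zero multiple of $m$ | down | $(\mathrm{start},00)$, $(\mathrm{stop},00)$ | $-W-1,\ -W-2$ |
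| any other $\langle i\rangle$ | down | $u_0$ | $-W-1,\ -W-2$ |

We record two properties.

**(A)** Tokens remain tokens. Their rewards are multiples of 3 in $[0,W]$, and each of their targets can be reached with reward 0.

**(B)** For every action of a leader there is another with the same target and a reward that differs by exactly 1.

For (B), note that $1\in F_q$ and that every member of $F_q$ is adjacent to another, since $W$ is a multiple of 3.

### 5.3 Populations below the cutoff

Call a move *highest* if every agent takes an action of maximal reward, and *lowest* if every agent takes one of minimal reward. Equivalent multisets offer the same total rewards. Hence a highest move is answered by a highest move, and a lowest move by a lowest move.

In a highest move, leaders go up and tokens follow $\tau$. Its outcome from $x$ is unique, and we denote it by $x^+$. In a lowest move, leaders go down and tokens take arbitrary steps.

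**Lemma 2:** If $x\equiv y$, then $x$ and $y$ have the same number of leaders and the same multiset of token states.

**Proof:** If $x$ has $k$ agents, of which $\ell$ are leaders, its least and greatest rewards are
$$-(W+2)\ell\qquad\text{and}\qquad(W+2)\ell+H(k-\ell)+3x(u_0).$$
So equivalence preserves $\ell$ and $x(u_0)$.

We have $x^+\equiv y^+$, and neither has an active leader. Further highest moves create no tokens and carry each token state through $u_0$ in turn. Therefore $x^+$ and $y^+$ have the same tokens.

The tokens of $x^+$ are those of $x$ moved by $\tau$, together with one copy of $u_0$ for each active leader of $x$. The number of active leaders is the number of leaders of $x$ minus that of $x^+$, so it is the same for $y$. Subtracting these copies and inverting $\tau$ completes the proof. □

Divide the leader states into $2m$ *groups*: the active states with a given node, and the idle states with a given index modulo $m$.

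**Definition:** Let $s$ be a leader state. *Selecting* $s$ is the following sequence of moves.

1. If $s$ is active, make a lowest move.
2. Make between 1 and $Vm$ highest moves, so that an agent that began in $s$ would now be in $\langle0\rangle$.
3. Make a lowest move.

If $s$ is active, stage 1 makes the active agents idle, through the injection $\iota$. The previously idle agents become tokens, either at once or in the first move of stage 2. If $s$ is idle, the first move of stage 2 turns the active agents into tokens.

In both cases, the leaders that remain after stage 3 are exactly the agents that began in the group of $s$. They have $v=10$ if they began in $s$, and $v=00$ otherwise. Each may be sent to start or to stop. Any sequence of answers to a selection of $s$ is again a selection of $s$. By Lemma 2 we obtain:

**(C)** Equivalent multisets have the same number of agents in each group.

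**Lemma 3:** If two distinct multisets of size $k$ are equivalent, then
$$(\mathrm{start},00)+z\equiv(\mathrm{start},10)+z$$
for some multiset $z$ of $k-1$ tokens, all at the pool.

**Proof:** Among the pairs $x\equiv y$ of size $k$ with $x\ne y$, take one with the least number $\ell$ of leaders. By Lemma 2, $x(s)\ne y(s)$ for some leader state $s$. Select $s$ from $x$ and answer from $y$, obtaining $x'\equiv y'$. These have $x(s)$ and $y(s)$ leaders with $v=10$, so they are distinct. By minimality they still have $\ell$ leaders.

Suppose that $\ell\ge2$. In the last move from $x$, send at least one leader to start and at least one to stop. Then every group contains fewer than $\ell$ agents of $x'$. Selecting a leader state on which $x'$ and $y'$ differ now produces a distinct equivalent pair with fewer than $\ell$ leaders, a contradiction.

Thus $\ell=1$. In the last move from $x$, send the leader to start and all tokens to the pool. By Lemma 2 and (C), $y'$ has the same tokens and also has its leader at start. Since $x'\ne y'$, this is the required pair. □

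**Lemma 4:** If Attacker wins the token game from $(q,z)$, and $v,v'$ have different parities, then $(q,v)+z\not\equiv(q,v')+z$.

**Proof:** We use induction on the number of rounds Attacker needs. Suppose that the two multisets are equivalent.

If $q=\mathrm{win}$, move from the side of parity 1. Let the leader reveal and the tokens step, all with reward 0. No leader remains, so by Lemma 2 the answer must also turn its leader into a token. It can do this only by going up. By (A) its total reward is then positive, a contradiction.

Now let $q\ne\mathrm{win}$, so that $z$ is legal for $q$. If Attacker owns $q$, let $q'$ be his choice in a fastest winning strategy. If Defender owns $q$, let $q'$ be the successor corresponding to the coordinate in which $v$ and $v'$ differ. In both cases
$$b(q,q',v)\ne b(q,q',v'),$$
and Attacker can step the tokens to some $z'$ such that he wins from $(q',z')$ in fewer rounds.

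From $(q,v)+z$, use a keep action and these steps to reach some $(q',\hat v)+z'$ with total reward 0. By Lemma 2 and (C), the answer reaches some $(q',\hat v')+z'$. Its leader therefore used a keep action or a free action. Let $t$ be the total reward of the tokens in the answer, so that the leader receives $-t$. By (A), $t$ is a non-negative multiple of 3.

Suppose that the action was free. Then $-t\in F_q$, which forces $t=(\mathrm{cap}_q(u)+1)w_u$ for some $u$ of finite capacity. Since $t<H$, no token used a tour action. Hence
$$(\mathrm{cap}_q(u)+1)\,w_u=\sum_{u'}a_{u'}w_{u'}$$
for integers $0\le a_{u'}\le z(u')$. The prime $\pi_u$ divides every $w_{u'}$ with $u'\ne u$ and does not divide $w_u$. So it divides $\mathrm{cap}_q(u)+1-a_u$. But $z$ is legal, so this number is 1 or 2, a contradiction.

The answer thus used a keep action, and $\hat v,\hat v'$ have different parities. This contradicts the induction hypothesis. □

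### 5.4 Populations above the cutoff

**Lemma 5:** Let $k>K$. If $i$ and $i'$ are congruent modulo $m$, then $\langle i\rangle+z\equiv\langle i'\rangle+z$ for every multiset $z$ of $k-1$ states of $\mathcal M$.

**Proof:** Consider the symmetric relation consisting of all identical pairs of size $k$, together with the pairs $(s+z,\ s'+z)$, $|z|=k-1$, of the following two kinds.

(i) The states $s,s'$ are idle and belong to the same group.

(ii) We have $s=(q,v)$ and $s'=(q,v')$ with $q\ne\mathrm{win}$, and one of the following holds:

- $z$ is illegal for $q$, which includes the case that $z$ contains a leader;
- $z$ is legal for $q$, and Defender wins from $(q',z')$ whenever $q'$ is a successor with $b(q,q',v)\ne b(q,q',v')$ and $z'$ arises from $z$ by steps.

We show that this relation is a bisimulation. Take a move from $s+z$ in which $z$ goes to $z'$. Unless stated otherwise, the answer repeats the actions of $z$.

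*Pairs of kind (i).* Answer up by up and down by down, with the same reward and the same choice of start or stop. Going up preserves kind (i). Going down to $u_0$ gives an identical pair. Going down to stop gives kind (ii), since stop has no successors.

Going down to start also gives kind (ii). Indeed, if $z'$ is legal for start, then Defender wins from $(\mathrm{start},z')$ by Lemma 1, because $|z'|\ge K$. Attacker owns start, so she also wins from every next position.

*Pairs of kind (ii).* An up action or a free action can be copied exactly, giving an identical pair. A down action is answered by down, giving kind (i). There is no reveal action. It remains to answer a keep action with target $(q',\hat v)$.

First suppose that $z$ is illegal for $q$. We find another move from $z$ to $z'$ whose total reward is the original one minus some $r\in F_q$.

- If $z$ contains a leader, change its reward by 1 using (B). Then $r=\pm1$.
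- Otherwise, if some token received a positive reward $r$, give it reward 0 instead, using (A).
- Otherwise all tokens received 0, and $z(u)>\mathrm{cap}_q(u)$ for some $u$. Let $\mathrm{cap}_q(u)+1$ tokens in state $u$ make the same steps with reward $w_u$. Then $r=-(\mathrm{cap}_q(u)+1)w_u$.

Let $s'$ take the free action with reward $r$ and target $(q',\hat v)$. The total rewards agree, and the outcomes are identical.

Now suppose that $z$ is legal for $q$. If $b(q,q',v)=b(q,q',v')$, the keep action can be copied exactly. Otherwise Defender wins from $(q',z')$, and in particular $q'\ne\mathrm{win}$. Answer with the keep action to $(q',\hat v')$, where $\hat v'$ is $\hat v$ with one coordinate flipped. If Defender owns $q'$ and $z'$ is legal for it, flip the coordinate corresponding to a winning choice of hers. Otherwise flip either coordinate.

The new pair has kind (ii). This is immediate if $z'$ is illegal for $q'$. If $z'$ is legal and Attacker owns $q'$, Defender wins from every next position. If $z'$ is legal and Defender owns $q'$, the two bits differ only for her winning choice. □

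### Proof of Theorem 2

Let $k\le K$. If two distinct multisets of size $k$ were equivalent, Lemma 3 would give an equivalent pair at start with $k-1<K$ tokens at the pool. Lemmas 1 and 4 exclude this, which proves part 2.

Let $k>K$. By Lemma 5 we may reduce the index of each idle agent modulo $m$, one agent at a time, without changing the class. Every class thus contains a multiset over a fixed set of $|U|+4m+m\le n_0$ states. This proves part 3.

For part 1, define the *in-degree* of a state as the number of state-action pairs leading to it. Every state of $\mathcal M$ has positive in-degree: tokens through tour, idle states through up, and active states through the free actions at win. Duplicate actions until the in-degrees are distinct primes. This does not change the bisimulations of any $\mathcal M^k$, so parts 2 and 3 remain true.

The in-degree of a state of $\mathcal M^k$ is now the product of the primes of its agents, and so it determines their multiset. Automorphisms preserve in-degree. Hence each orbit consists of the permutations of a single tuple.

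Finally, all rewards lie in $[-W-2,W+2]$, and $W$ depends only on $d$. □

## 6 An Example

The way capacities are enforced can be seen with three states. Fix an integer $c\ge0$, and let every action leave its state unchanged. The available rewards are as follows.

| State | Rewards |
|---|---|
| $u$ | $0,\ 1$ |
| $s$ | $-c-1,\ 0,\ 1$ |
| $s'$ | $-c-1,\ 1$ |

Since no agent ever changes state, two multisets are equivalent exactly when they offer the same total rewards. The multiset $s'+ju$ offers the integers in
$$[-c-1,\ j-c-1]\ \cup\ [1,\ j+1].$$
The multiset $s+ju$ offers these and also 0. Therefore
$$s+ju\equiv s'+ju\quad\text{if and only if}\quad j>c.$$

The agents in $u$ are the same on both sides and have no influence on $s$ or $s'$. Yet more than $c$ of them conceal the difference between these states. In Section 5, keep plays the part of the action with reward 0, and the free actions play the part of the other two.

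## 7 A special form: agents without control

When each state has one action, adding the same agents to both sides cannot create an equivalence. The following proof shows this and bounds the cutoff.

**Theorem 3:** Let $\mathcal M$ have $n$ states, one action per state, arbitrary transition probabilities, and integer rewards of absolute value at most $B$, where $B\ge n$. Then either $\kappa(\mathcal M)=\infty$ or $\kappa(\mathcal M)<n!\,B^{n-1}$.

**Proof:** Number the states $1,\dots,n$, with rewards $R_i$, transition probabilities $P_{ij}$ and unit vectors $e_j$. Let $\equiv_0$ relate all multisets of equal size. Let $x\equiv_{t+1}y$ if $x$ and $y$ have equal size, equal reward, and equal probability of entering each class of $\equiv_t$. This is ordinary partition refinement, so $\equiv$ is the intersection of the relations $\equiv_t$.

We prove by induction that $x\equiv_t y$ if and only if $x-y\in L_t$, where $L_t\subseteq\mathbb Z^n$ is the common kernel of a set $\Phi_t$ of linear forms with integer coefficients in $[-B,B]$. For $t=0$, take the form $\sum_i z_i$.

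The group $G=\mathbb Z^n/L_t$ is torsion-free. So $\mathbb C[G]$ is a ring of Laurent polynomials. It has unique factorization, and its units are the non-zero multiples of monomials. Put $f_i=\sum_jP_{ij}X^{e_j}\in\mathbb C[G]$. By independence, the coefficients of $\prod_i f_i^{x(i)}$ are the probabilities of entering the classes of $\equiv_t$ from $x$. Thus $x\equiv_{t+1}y$ exactly when $z=x-y$ satisfies
$$\sum_i z_i=0,\qquad\sum_iR_iz_i=0,\qquad\prod_i f_i^{z_i}=1.$$

The product is a unit if and only if $\sum_i\nu_g(f_i)z_i=0$ for every irreducible $g$, where $\nu_g$ denotes multiplicity. Here $\nu_g(f_i)\le n-1$, by the classical argument of Hajós. Indeed, $g$ has a zero $\xi$ with non-zero coordinates. If $g^n$ divided $f_i$, then
$$\zeta\mapsto f_i\big(\xi_1\exp(\theta_1\zeta),\ \xi_2\exp(\theta_2\zeta),\dots\big)$$
would vanish to order at least $n$ at 0. For generic $\theta$ this function is a non-trivial combination of at most $n$ distinct exponentials, so the Vandermonde determinant rules this out.

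Fix a translation-invariant total order on $G$, and let $X^{e_{\lambda(i)}}$ be the leading monomial of $f_i$. If the product is a unit, it is a scalar multiple of $X^{\sum_i z_ie_{\lambda(i)}}$. The scalar is 1, because the coefficients of each $f_i$ sum to 1. The product then equals 1 exactly when
$$\sum_i\phi(e_{\lambda(i)})\,z_i=0\quad\text{for all }\phi\in\Phi_t.$$
All the equations obtained have integer coefficients in $[-B,B]$, which completes the induction.

If the cutoff is finite, the forms in $\bigcup_t\Phi_t$ have a non-zero common solution, so their rank is at most $n-1$. Cramer's rule gives a non-zero integer solution with entries at most $(n-1)!\,B^{n-1}$ in absolute value. Its positive and negative parts are distinct equivalent multisets of size at most $n!\,B^{n-1}$. □

**Corollary:** For MDPs with one action per state and rational rewards and probabilities, the cutoff is computable.

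**Proof:** Scale the rewards to integers, and minimize $\mathcal M^k$ for each $k$ up to the bound of Theorem 3. □

## 8 Discussion

Ravindran and Barto showed that reduction by symmetry is always sound and observed that it is often minimal. Theorem 2 limits how far the second statement can be sharpened. Even for independent deterministic agents, no effective criterion recognizes when symmetry finds all state equivalences at every population size. Checking small populations cannot settle the matter, whatever computable meaning is given to "small". The finite rules of Theorem 1 always exist, but no algorithm produces them from the agent, since the list is empty exactly when the cutoff is infinite. The undecidability extends to every class of multi-agent models that includes independent copies with summed rewards.

The difficulty lies in minimization and not in planning, since $\mathcal M^k$ can be solved by solving $\mathcal M$ once. The results also concern exact equivalence of states under simultaneous actions. Our agents have many actions, and their rewards satisfy exact arithmetic relations. We do not know whether two actions per state suffice for undecidability, or whether a similar obstruction holds for approximate homomorphisms.
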